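# The Price of a Missed Heavy Hitter: Optimal Update Cost for Learned Frequency Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned count-min sketch gives explicit counters to keys that are predicted to be frequent and hashes the rest. If the predictor finds all of the $B$ most frequent keys, one layer of $B$ cells is enough, and each update touches one counter. Suppose instead that it may miss $k$ of them. We determine how many counters an update must touch to keep the same bound on expected error per key, up to a constant factor and an additive $B^{-c}$ fraction of the stream's mass, for any fixed $c\ge2$.

With layers of width $\Theta(B)$, the count-min sketch needs $\Theta(D)$ layers, where $D=\log B/\log(2B/k)$. We show that the optimum over linear sketches with $O(B)$ counters is $\Theta(\log D/\log\log D)$ as $D$ grows. Without a predictor, this is $\Theta(\log\log B/\log\log\log B)$. Our sketch never underestimates, assumes fully random hashing, and answers queries by linear programming. Our lower bound allows any estimator. It assumes nonnegative real frequencies, at least $k^2$ keys, and integer coefficients of polylogarithmic bit length.

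## 1. Introduction

In a learning-augmented algorithm, the best choice of algorithm depends on the quality of the predictor. Du et al. (2021) study this dependence for the learned count-min sketch of Hsu et al. (2019). They approximate its error by the product of two factors: the mass that the predictor fails to cover, and the *expected residual* that a key picks up from collisions. They argue that the residual varies little between similar predictors, so that training should target coverage. They also show that, on Zipfian inputs with the most frequent keys removed, one hash layer can be optimal.

Both conclusions are sensitive to missed heavy hitters. Rare collisions with such keys can dominate the expected error, an effect that Du et al. call *Bernoulli skew*. In their synthetic experiments, imperfect screening raises the root mean squared error of one layer about eighteenfold. More layers reduce the skew, but cost both space and update time.

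We ask how much of that cost is necessary. Let $\mathrm{tail}_k(f)$ be the total frequency outside the $k$ most frequent keys. To make up for $k$ misses, a sketch should satisfy, for every nonnegative input $f$ and every key $i$,

$$\mathbb E\,|\hat f_i-f_i|\le C\left(\frac{\mathrm{tail}_k(f)}{B}+\frac{\|f\|_1}{B^{c}}\right).\tag{1}$$

Here $1\le k\le B$, the integer $c\ge2$ is fixed, and $C$ is a constant. For streams of mass polynomial in $B$, a large $c$ makes the second term negligible. Put

$$D=\frac{\log B}{\log(2B/k)},\qquad \Psi(x)=\frac{\log(x+16)}{\log\log(x+16)}.$$

Our results are the following.

- We construct a linear sketch that satisfies (1) with $O(B)$ counters and touches $O(\Psi(D))$ of them per update (Theorem 3.2). Count-min with layers of width $\Theta(B)$ needs $\Theta(D)$ layers.
- We prove that touching $\Omega(\Psi(D))$ counters is necessary (Corollary 4.2). This holds for every linear sketch with $O(B)$ counters and integer coefficients of polylogarithmic bit length, on real frequencies over at least $k^2$ keys.
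- With $k=B$, we obtain an error bound for every input and every predictor in which the predictor appears only through its coverage (Corollary 3.3).

These results are asymptotic, and the constants in our construction are far too large for practical use. The proofs are in Appendix A.

### 1.1. Related Work

**Learned Frequency Estimation** Following Hsu et al. (2019), sharp analyses and better estimators for Zipfian inputs were given by Aamand et al. (2019; 2023) and Schmierer & Bercea (2026). Inami & Matsui (2026) find experimentally that one layer is best under an ideal predictor. We consider arbitrary frequencies and optimize over linear sketches.

**Error of Classical Sketches** Minton & Price (2014) and Ting (2018) refine the analysis and decoding of Count Sketch and count-min. Larsen et al. (2021) bound the variance of a three-layer Count Sketch in terms of the norm of the whole input. On insertion-only streams, counter-based algorithms already have deterministic tail guarantees (Berinde et al., 2009). They are not linear, and our lower bound does not apply to them.

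**Update Time** The closest lower bounds are those of Larsen et al. (2015) for nonadaptive turnstile algorithms. They concern a fixed error threshold that must hold deterministically or with high probability, whereas (1) concerns expected error. Alman & Yu (2020) speed up updates by batching, which lies outside our model.

Sparse sketches can recover exactly sparse inputs (Goodrich & Mitzenmacher, 2011; Klausen et al., 2026). They can also handle noise when the decoder knows the heavy keys (Price, 2011). Our difficulty is that the heavy keys are unknown, as is their size relative to the noise.

**Techniques** Our construction draws on multilevel hashing (Broder & Karlin, 1990), three-moment tests for isolated keys (Ganguly, 2007), and the recovery of positive measures from moments (de Castro & Gamboa, 2012; Denoyelle et al., 2017). Our lower bound uses Gaussian tails as in Price & Woodruff (2011), outlier removal (Dunagan & Vempala, 2004), and barycentric spanners (Awerbuch & Kleinberg, 2008). It also adapts the random-order entropy method of Radhakrishnan (1997) and Linial & Luria (2013).

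## 2. Preliminaries

The keys are $[n]$, and the frequency vector is $f\in\mathbb R_{\ge0}^n$. Logarithms are natural, and hidden constants may depend on $c$.

**Linear Sketches** A linear sketch with $m$ counters stores $Af$, where the random matrix $A\in\mathbb R^{m\times n}$ is independent of $f$. An estimator is any randomized function of $A$, $Af$ and the queried key. The sketch has *update cost* $s\ge1$ if every column of $A$ has at most $s$ nonzero entries. Deletions are allowed, provided the queried vector is nonnegative. We treat hash functions as fully random and do not charge for storing them.

**Count-Min Sketch** Each layer hashes the keys to cells and stores the total frequency in each cell. A key's estimate is the minimum over its cells (Cormode & Muthukrishnan, 2005). The update cost is the number of layers.

**Screening** A predictor *screens* at most $B$ keys, which are counted exactly. The remaining vector $f'$ goes to the sketch. The *coverage* is $1-\|f'\|_1/\|f\|_1$. Under perfect screening, one layer of width $B$ has expected error at most $\mathrm{tail}_B(f)/B$ per key.

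If the predictor misses at most $k$ of the $B$ most frequent keys, then $\mathrm{tail}_k(f')\le\mathrm{tail}_B(f)$. Conversely, every $f'$ arises this way with equality, by adding $B-k$ sufficiently frequent screened keys. So (1), applied to $f'$, expresses exactly that the sketch tolerates any $k$ misses.

## 3. Removing Bernoulli Skew with Few Counters per Update

### 3.1. Adding layers

We first record the cost of the usual remedy.

**Proposition 3.1.** *Count-min with $\lceil cD\rceil$ layers of width $2B$ satisfies (1). For fixed $C$, large $B$ and $n>k$, count-min with layers of width $O(B)$ needs $\Omega(D)$ layers to satisfy (1). If also $k=B$, no count-min sketch with $O(B)$ counters in total satisfies (1).*

### 3.2. A sketch with nested windows

**Theorem 3.2.** *For every integer $c\ge2$ there is a constant $C$ such that, for all $B\ge2$, $1\le k\le B$ and $n$, some linear sketch with $O(B)$ counters and update cost $O(\Psi(D))$ satisfies (1) and never underestimates. Its coefficients are integers of $O(\log B)$ bits. A query solves $O(1)$ linear programs of size polynomial in $B$.*

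We may assume $k\ge\sqrt B$, since raising $k$ to $\lceil\sqrt B\rceil$ strengthens (1) and leaves $D=O(1)$. Let $\kappa$ be the least power of two above $k$, and let $g$ be the least power of four that is at least $\max\{2^{10},B/k\}$. Set

$$n_0=2\kappa g,\qquad W_0=g,\qquad W_{j+1}=W_j^{\,j+64},\qquad L_j=3(j+64).$$

Then $B\le n_0=O(B)$ and $W_j^{L_j}=W_{j+1}^3$. Let $J$ be the largest $j$ with $W_j^2\le n_0$, or $0$ if there is none.

Divide $[0,1)$ into $n_0$ equal *windows* of level $0$. For $1\le j\le J$, a window of level $j$ consists of $W_j$ consecutive windows of level $j-1$, called its *children*. Every window has a local coordinate $y\in[0,1)$.

A window of level $j\ge1$ is also divided into $\sqrt{W_j}$ *cells*. The point $y$ belongs to cell $\lfloor\sqrt{W_j}\,\{W_jy\}\rfloor$, where braces denote the fractional part. Thus a cell takes one slice from each child.

**Algorithm 1** Window Sketch (one copy)

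```
Hash each key i to a uniform point θ_i in [0,1).

update(i, v):
  for j = 0, ..., J do
    let y be the coordinate of θ_i in its level-j window
    if j = 0 then
      add v·y^r to the window's counter r, for 0 ≤ r ≤ 32 L_0
    else
      add v·y^r to the window's counter r, for 32 L_(j-1) < r ≤ 32 L_j
      add v, v·y, v·y² to the three counters of the cell containing θ_i

query(i):
  return the largest mass at θ_i of any nonnegative measure
  that produces the observed counters
```

The full sketch returns the minimum over $6000c$ independent copies. Hash values and coefficients are truncated to $O(\log B)$ bits, so a query is a finite linear program.

A window's low-degree moments can be computed from those of its children. Each level therefore adds only constant update cost, yet a level-$j$ window has $\Theta(j)$ moments available.

The analysis accounts for a window's heavy keys in three steps. Most are identified within their child windows. Most of the others are then alone in their cells. The moments identify the last $O(j)$. Since failure requires many coincidences, the exponent of the failure probability grows by a factor $\Theta(j)$ at level $j$. It suffices to continue until $J!$ is about $D$.

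### 3.3. Coverage as the only property of the predictor

Applying Theorem 3.2 to $f'$, multiplying by $f_i'$ and summing gives the following.

**Corollary 3.3.** *Suppose a predictor has coverage $\gamma$ and misses at most $k$ of the $B$ most frequent keys. Let $\gamma^*$ be the coverage of those $B$ keys. With $O(B)$ counters and update cost $O(\Psi(D))$,*

$$\mathbb E\sum_i f_i|\hat f_i-f_i|\le C\,(1-\gamma)\,(1-\gamma^*+B^{1-c})\,\frac{\|f\|_1^2}{B}.$$

For $k=B$, the condition on misses always holds. The bound on the residual is then independent of the predictor, with no similarity assumption.

## 4. A Matching Lower Bound

Our lower bound also applies to sketches that use more space or permit more error.

**Theorem 4.1.** *Let $k\ge2$ and $n\ge k^2$. Consider a linear sketch with $m$ counters, update cost $s$, and integer coefficients of absolute value at most $2^b$. Suppose that for every $f\in\mathbb R_{\ge0}^n$ and every $i$,*

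$$\mathbb E|\hat f_i-f_i|\le\alpha\left(\frac{\mathrm{tail}_k(f)}k+\frac{\|f\|_1}{k^2}\right).\tag{2}$$

*Let $w=\lceil\max\{2,m/k,\alpha,b,\log k\}\rceil$. Then $s\ge c_0\,\Psi(\log k/\log w)$ for an absolute constant $c_0>0$.*

**Corollary 4.2.** *Let $n\ge k^2$. A linear sketch with $O(B)$ counters and integer coefficients of $(\log B)^{O(1)}$ bits that satisfies (1) on all of $\mathbb R_{\ge0}^n$ has update cost $\Omega(\Psi(D))$.*

In fact, Theorem 4.1 gives $s=\Omega(\log\log k/\log\log\log k)$ even when $m/k$, $\alpha$ and $b$ are as large as $\exp((\log k)^{0.99})$.

The proof looks at how often a key shares its counters with other keys. A key has only $s$ counters, so we can find a scale at which they split into groups with two properties. Each group is shared by many keys, while any two groups together are shared by very few. With noticeable probability, heavy keys then overload every group of a queried key.

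A decoder could try to identify those heavy keys elsewhere and subtract them. We choose their frequencies large enough to spoil the expected error, but too small for the decoder to tell which groups belong to the same key. The following lemma makes the last claim precise.

**Lemma 4.3.** *Give each edge $e$ of a finite $r$-partite, $r$-uniform hypergraph a rate $\lambda_e$, with total rate $\Lambda$. For a vertex set $S$, let $\lambda_S$ be the total rate of edges containing $S$. Suppose $\lambda_v\ge a$ for every vertex and $\lambda_{\{u,v\}}\le\chi$ for all $u\ne v$, where $a,\chi\in(0,1]$. Independently draw $\mathrm{Poisson}(\lambda_e)$ copies of each edge. The degree vector $d$ satisfies*

$$\mathrm{KL}\Big(\mathrm{law}(d)\,\Big\|\,\bigotimes_v\mathrm{Poisson}(\lambda_v)\Big)\le4r\Lambda\,(r^r\chi a^{-r})^{1/(2r)}.$$

## 5. Conclusion and Future Work

In the model above, we have determined the update cost of recovering the residual error of perfect screening. It is constant when the predictor misses at most $B^{1-\Omega(1)}$ heavy hitters. It rises to $\Theta(\log\log B/\log\log\log B)$ when the predictor may miss a constant fraction of them.

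A fast decoder with small constants would make the construction worth testing. It also remains open whether the lower bound holds for polynomially bounded integer frequencies, and whether the upper bound extends to signed inputs with the $L^2$ tail of Count Sketch.

## References

Aamand, A., Indyk, P., and Vakilian, A. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198, 2019.

Aamand, A., Chen, J. Y., Nguyen, H. L., Silwal, S., and Vakilian, A. Improved frequency estimation algorithms with and without predictions. In *NeurIPS*, 2023.

Alman, J. and Yu, H. Faster update time for turnstile streaming algorithms. In *SODA*, 2020.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Berinde, R., Cormode, G., Indyk, P., and Strauss, M. Space-optimal heavy hitters with strong error bounds. In *PODS*, 2009.

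Broder, A. and Karlin, A. Multilevel adaptive hashing. In *SODA*, 1990.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 2005.

de Castro, Y. and Gamboa, F. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.

Denoyelle, Q., Duval, V., and Peyré, G. Support recovery for sparse super-resolution of positive measures. *J. Fourier Anal. Appl.*, 2017.

Du, E., Wang, F., and Mitzenmacher, M. Putting the "learning" into learning-augmented algorithms for frequency estimation. In *ICML*, 2021.

Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.*, 2004.

Ganguly, S. Counting distinct items over update streams. *Theor. Comput. Sci.*, 2007.

Goodrich, M. and Mitzenmacher, M. Invertible Bloom lookup tables. In *Allerton*, 2011.

Hsu, C., Indyk, P., Katabi, D., and Vakilian, A. Learning-based frequency estimation algorithms. In *ICLR*, 2019.

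Inami, R. and Matsui, Y. Fast construction of learned count-min sketch via ternary search. arXiv:2608.08615, 2026.

Klausen, J., Pagh, R., and Walzer, S. Stuffed IBLTs: Optimal linear multiset sketches. arXiv:2609.17487, 2026.

Larsen, K. G., Nelson, J., and Nguyen, H. L. Time lower bounds for nonadaptive turnstile streaming algorithms. In *STOC*, 2015.

Larsen, K. G., Pagh, R., and Tětek, J. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

Last, G. and Penrose, M. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Linial, N. and Luria, Z. An upper bound on the number of Steiner triple systems. *Random Struct. Algorithms*, 2013.

Minton, G. and Price, E. Improved concentration bounds for Count-Sketch. In *SODA*, 2014.

Price, E. Efficient sketches for the set query problem. In *SODA*, 2011.

Price, E. and Woodruff, D. P. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011.

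Radhakrishnan, J. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

Schmierer, L. and Bercea, I.-O. The heavy hitter oracle: Enhancing frequency estimation in skewed data streams. arXiv:2611.39793, 2026.

Ting, D. Count-Min: Optimal estimation and tight error bounds using empirical error distributions. In *KDD*, 2018.

## A. Proofs

We use two standard tools. The Mecke formula says that the expected sum over ordered tuples of distinct points of a Poisson process is obtained by integrating those points against the intensity and adding them to an independent copy of the process (Last & Penrose, 2017). The variational inequality for relative entropy gives, for bounded $R$,

$$\mathbb E_{\mathbf P}R\ge-\log\mathbb E_{\mathbf Q}e^{-R}-\mathrm{KL}(\mathbf P\|\mathbf Q).\tag{3}$$

### A.1. Proof of Proposition 3.1

In a layer of width $2B$, the query collides with one of the top $k$ keys with probability at most $k/(2B)$. This happens in all $\lceil cD\rceil$ layers with probability at most $B^{-c}$, and the error is then at most $\|f\|_1$. Otherwise, the first layer without such a collision has expected error at most $\mathrm{tail}_k(f)/(2B)$.

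For the lower bounds, give $k$ keys frequency one and query another key. With $\ell$ layers of width $u$, the expected error is at least $(1-e^{-k/u})^\ell$. Condition (1) requires it to be at most $C/B$. For $u=O(B)$, this forces $\ell=\Omega(D)$. If $k=B$ and $\ell u\le C'B$, the error is at least $\inf_{\ell\ge1}(1-e^{-\ell/C'})^\ell$, a positive constant. ∎

### A.2. Recovery within a window

Fix a window with coordinate $y$. Let $\mu=\sum_h\mu_h\delta_{y_h}$ and $\nu$ be nonnegative measures on it. Call a set $U$ of the points $y_h$ *$E$-matched* if there are nonnegative measures $\nu_h$, $h\in U$, with $\sum_h\nu_h\le\nu$ and

$$\Big|\int(y-y_h)^r\,d(\nu_h-\mu_h\delta_{y_h})\Big|\le E\qquad(r=0,1,2).$$

Matched points can be subtracted from both measures. If $|\varphi(y)-a_0-a_1(y-y_h)|\le M(y-y_h)^2$ for all $y$, with $|a_0|,|a_1|\le M$, then

$$\Big|\int\varphi\,d(\nu_h-\mu_h\delta_{y_h})\Big|\le3ME.\tag{4}$$

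Write $\Delta(U)=\max_{h\in U}\prod_{h'\in U\setminus\{h\}}|y_h-y_{h'}|^{-1}$.

**Lemma A.1.** *Suppose $\mu$ is supported on a set $U$ of $u\ge1$ points, and the moments of $\mu$ and $\nu$ of degrees $0,\dots,2u$ agree within $\eta$. Then $U$ is $2^{10u}\Delta(U)^5\eta$-matched.*

*Proof.* Write $\Delta=\Delta(U)$, and let $\|P\|$ be the sum of the absolute coefficients of a polynomial $P$. Let $\nu_h$ be the restriction of $\nu$ to the points whose nearest member of $U$ is $y_h$, breaking ties arbitrarily.

The polynomial $P=\prod_h(y-y_h)^2$ has $\|P\|\le4^u$, so $\int P\,d\nu\le4^u\eta$. When $y_h$ is nearest to $y$, we have $|y-y_{h'}|\ge|y_h-y_{h'}|/2$. Hence

$$\sum_h\int(y-y_h)^2\,d\nu_h\le16^u\Delta^2\eta.\tag{5}$$

Let $P_h$ be the Lagrange polynomial of $y_h$, so $\|P_h\|\le2^{u-1}\Delta$. Define

$$F_0=\big(1-2P_h'(y_h)(y-y_h)\big)P_h^2,\qquad F_1=(y-y_h)P_h^2.$$

The polynomial $F_r$ has the value and slope of $(y-y_h)^r$ at $y_h$, and a double zero at every other point of $U$. It has degree below $2u$ and $\|F_r\|\le u8^u\Delta^3$. Thus $|F_r''|\le4u^2\|F_r\|$ on $[0,1]$. Taylor's theorem at each point of $U$, together with (5), bounds the discrepancy for $r=0,1$ by

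$$\|F_r\|(1+2u^216^u\Delta^2)\eta\le3u^3128^u\Delta^5\eta\le2^{10u}\Delta^5\eta.\qquad∎$$

Let $\Pi$ be a Poisson process of rate $2\kappa$ on $[0,1)$. The expected number of points in a level-$j$ window lies between $1/g$ and $W_j^2$.

For an integer $6\le\ell\le L_j$, write $W=W_j$. Call a window of level $j\ge1$ *$\ell$-regular* if the following hold in its local coordinate.

1. Every child contains at most $W_{j-1}^3$ points.
2. At most $\ell$ children fail to be $L_{j-1}$-regular.
3. Among the points of any $\ell$ children, fewer than $16\ell$ share a cell with another of those points.
4. No point is within $W^{-6\ell}$ of a multiple of $W^{-3/2}$.
5. Every nonempty set $U$ of at most $16\ell$ points has $\Delta(U)\le W^{70\ell}$.

At level $0$, we require only condition 5 and that there be at most $\ell$ points. In either case, a regular window has at most $W^2$ points, and they are at least $W^{-70\ell}$ apart.

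**Lemma A.2.** *A level-$j$ window is $\ell$-regular with probability at least $1-W_j^{-\ell}$.*

*Proof.* For every $y$, we have $\int_0^1|y-y'|^{-1/2}dy'<3$. By Mecke's formula and Markov's inequality, condition 5 fails with probability at most

$$\sum_{u=1}^{16\ell}\frac{W^{2u}3^{u-1}}{(u-1)!}\,W^{-35\ell}\le W^{-2\ell}.$$

At level $0$, more than $\ell$ points occur with probability at most $g^{-\ell}/2$. This proves the base case.

For $j\ge1$, put $V=W_{j-1}$, so $L_j\le V\le W^{1/64}$. Condition 1 fails with probability at most $We^{-V^3}\le W^{-2\ell}$. By induction, children are irregular independently with probability at most $W^{-3}$. Condition 2 therefore fails with probability at most $W^{-2\ell}$.

Now fix the numbers of points in the children, subject to condition 1. Any $\ell$ children hold at most $W^{1/16}$ points, whose cells are independent and uniform. If $16\ell$ of them share cells, then at least $8\ell$ land in a previously occupied cell. Condition 3 thus fails with probability at most

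$$W^\ell\,(W^{1/8}/W^{1/2})^{8\ell}=W^{-2\ell}.$$

Condition 4 fails with probability at most $2W^{7/2-6\ell}\le W^{-2\ell}$. The five bounds sum to at most $W^{-\ell}$. ∎

The *tests* of a level-$j$ window are its monomials $y^r$ for $r\le32L_j$, the functions $1,y,y^2$ restricted to each of its cells, and all tests of its descendants.

**Lemma A.3.** *Let $I$ be an $\ell$-regular window of level $j$, and let $\mu$ be supported on $\Pi\cap I$. If $\mu$ and $\nu$ agree within $\eta$ on every test of $I$, then $\Pi\cap I$ is $W_j^{800\ell}\eta$-matched.*

*Proof.* Level $0$ follows from Lemma A.1. Let $j\ge1$ and $W=W_j$.

By induction, the points in the regular children are $E_1$-matched with $E_1=W^{2400}\eta$. Passing to the parent's coordinate only shrinks distances, so this bound persists. Subtract these points from $\mu$ and their matching measures from $\nu$.

By condition 4, inequality (4) applies to each cell test with $M=3W^{12\ell}$. The remaining measures therefore agree on cell tests within $10W^{2+12\ell}E_1$. Match each remaining point that is alone in its cell to all that remains of $\nu$ in that cell. Since $\|(y-y_h)^r\|\le4$ for $r\le2$, these points are $E_2$-matched with $E_2=W^{13\ell}E_1$. Subtract them too.

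By conditions 2 and 3, fewer than $16\ell$ points remain. Apply (4) with $M=(32\ell)^2$ to all the subtracted points. The remaining measures have moments through degree $32\ell$ that agree within $W^\ell E_2$. Lemma A.1 and condition 5 match the last points with error at most

$$2^{160\ell}W^{350\ell}W^{14\ell}E_1\le W^{365\ell+2400}\eta\le W^{800\ell}\eta.\qquad∎$$

### A.3. Proof of Theorem 3.2

**Resources.** Level $0$ uses $O(n_0)$ counters, and level $j\ge1$ uses $O(n_0/\sqrt{W_j})$. An update touches $O(1)$ counters per level. Since $J!\le\log n_0/\log g=O(D+1)$, we have $J+1=O(\Psi(D))$.

**Precision.** Truncate hash values to a dyadic grid that refines every window and cell, and round the coefficients. With $O(\log B)$ bits, each coefficient changes by at most $B^{-c}$, and coefficients of degree zero remain exact. Scaling makes all coefficients integers.

The query maximizes over nonnegative measures on the grid, using the rounded coefficients. The true input is feasible, so $f_i\le\hat f_i\le\|f\|_1$.

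Let $\nu$ be an optimal measure, with the mass at the query's grid point moved to $\theta_i$. It has total mass $\|f\|_1$. On child $a\in\{0,\dots,W-1\}$ of a window, $y^r=((a+y')/W)^r$ has nonnegative coefficients in the child's coordinate $y'$, summing to at most one. Thus every test is a combination of stored rows, and the weights of the rows active at any point sum to at most one. It follows that $\nu$ and $\sum_hf_h\delta_{\theta_h}$ agree on every test within $2B^{-c}\|f\|_1$.

**One copy.** Let $H$ consist of $i$ and the top $k$ keys. Extend their hash values to an infinite independent uniform sequence. Let $\Pi$ be its first $N$ terms, where $N\sim\mathrm{Poisson}(2\kappa)$. Except with probability $e^{-\kappa/4}$, we have $N\ge\kappa$, so that $\Pi$ contains the hashes of $H$.

Suppose that $N\ge\kappa$ and that the query's level-$j$ window $I$ is $\ell$-regular. Write $W=W_j$, and let $\mu$ be the input measure of $H$ within $I$. Tests take values in $[0,1]$, so Lemma A.3 applies with

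$$\eta=\sum_{h\notin H:\,\theta_h\in I}f_h+2B^{-c}\|f\|_1.$$

Put $E=W^{800\ell}\eta$. The measure matched to $i$ has mass at most $f_i+E$. Each other matching measure puts at most $W^{140\ell}E$ at $\theta_i$, by its second moment. The unmatched mass in $I$ is at most $\eta+W^2E$. Hence $\hat f_i-f_i\le W^{941\ell}\eta$.

The window has length at most $W^2/B$, and the hashes outside $H$ are independent of $\Pi$. Averaging over them bounds the error by $\Gamma\sigma$, where

$$\Gamma=W^{1000\ell},\qquad\sigma=\mathrm{tail}_k(f)/B+2B^{-c}\|f\|_1.$$

If no other key of $H$ shares the query's level-$0$ window, its degree-zero counter gives the same bound with $\Gamma=1$. Let $\Gamma$ now be the smallest value available in these ways, or $\infty$ if none is.

Let $\lambda\ge1/g$ be the mean number of points in a level-$j$ window. By exchangeability, the probability that $N\ge\kappa$ and the query's window is irregular is at most $1/\kappa$ times the expected number of points in irregular windows. By Cauchy–Schwarz and Lemma A.2, this is at most

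$$\frac1\kappa\cdot\frac{2\kappa}\lambda\sqrt{(\lambda+\lambda^2)W^{-\ell}}\le3W^{(1-\ell)/2}\le W^{-\ell/3}.$$

List the numbers $X=W_j^\ell$, for $j\le J$ and $6\le\ell\le L_j$, in increasing order. The first is $g^6$, each is at most the square of its predecessor, and the last exceeds $B$. So for $g^{6000}\le t\le B$, some $X$ satisfies $X^{1000}\le t<X^{2000}$. For smaller $t$, we use $\Pr[\Gamma>1]\le1/g$. Since $\kappa\ge\sqrt B$, we obtain

$$\Pr[\Gamma>t]\le2t^{-1/6000}\qquad(1\le t\le B).$$

**All copies.** The minimum $\Gamma_*$ over $6000c$ copies satisfies $\Pr[\Gamma_*>t]=O(t^{-c})$ on this range. The expected error is at most

$$\sigma\,\mathbb E[\Gamma_*\mathbf 1_{\Gamma_*\le B}]+\|f\|_1\Pr[\Gamma_*>B]=O(\sigma).\qquad∎$$

### A.4. Proof of Lemma 4.3

Each edge copy produces one *token* at each of its vertices. Give every token an independent uniform time in $[0,1]$. By data processing, it suffices to compare the token set with a Poisson process of intensity $\lambda_v$ at each vertex $v$.

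Put $\omega_e=\lambda_e/\prod_{v\in e}\lambda_v$. For a partition $\mathcal M$ of the tokens into edges, let $\omega(\mathcal M)=\prod_{e\in\mathcal M}\omega_e$. The likelihood ratio of the token set is $e^{(r-1)\Lambda}\mathcal Z$, where $\mathcal Z=\sum_{\mathcal M}\omega(\mathcal M)$. Given the tokens, the true partition has law $\omega(\mathcal M)/\mathcal Z$.

Define a subprobability $q$ on partitions by repeatedly taking the earliest unmatched token and completing it to an edge of unmatched tokens, with probability proportional to $\omega_e$. Let $S_e$ be the normalizing sum when the true edge copy $e$ is chosen. Nonnegativity of relative entropy gives

$$\mathbb E\log\mathcal Z\le\mathbb E\log\frac{\omega(\mathcal M)}{q(\mathcal M)}=\mathbb E\sum_{e\in\mathcal M}\log S_e.$$

Apply Mecke's formula to $e$. Let its earliest token have vertex $v$ and time $x$. Then $u=(1-x)^r$ is uniform on $[0,1]$. The available tokens belong to $e$ or to later edge copies, which are Poisson with rates $u\lambda_{e'}$.

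Expand the conditional expectation of $S_e$ according to which tokens of a candidate edge come from the same true copy. There are at most $r^r$ patterns, of three kinds.

- If the other $r-1$ tokens come from distinct later copies, the contribution is $u^{r-1}\sum_{e'\ni v}\lambda_{e'}/\lambda_v=u^{r-1}$.
- If they all come from later copies but two share a copy, that copy contributes a rate of at most $\chi$. The pattern contributes at most $\chi a^{-r}$.
- If another token comes from $e$, the candidate contains two specified vertices. Such candidates have total rate at most $\chi$, so the pattern again contributes at most $\chi a^{-r}$.

Put $\zeta=r^r\chi a^{-r}$. By Jensen's inequality, the divergence is at most

$$\Lambda\Big(r-1+\int_0^1\log(u^{r-1}+\zeta)\,du\Big)=\Lambda\int_0^1\log(1+\zeta u^{1-r})\,du.$$

Finally, $\log(1+x)\le2r\,x^{1/(2r)}$ bounds this by $4r\Lambda\zeta^{1/(2r)}$. ∎

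### A.5. Proof of Theorem 4.1

Restrict to $n=k^2$ keys. We may assume that no column is zero, since appending a row of ones affects only $c_0$. Set $\rho=500s^5$ and $z_a=w^{\rho^{a+1}}$. We show that $z_{4s}>k$. This gives $(4s+1)\log\rho>\log(\log k/\log w)$, which implies the theorem.

Suppose instead that $z_{4s}\le k$.

**Step 1: choosing a scale.** For each key, partition the support of its column into singletons. In stages $a=0,\dots,4s$, keep merging two parts whenever their union lies in the supports of at least $k/z_a$ columns. Call the key *quiet at $a$* if no merge occurs in stage $a+1$.

Each key has fewer than $s$ merges. Hence there is a fixed $a<4s$ at which the expected fraction of quiet keys is at least $3/4$. With probability at least $1/2$ over $A$, at least half the keys are quiet at $a$.

Put $z=z_a$ and $Z=z^\rho\le k$. Since $z\ge w^{500s^5}$, a factor of $z$ absorbs the numerical constants below, along with factors such as $s^s$, $\alpha$, $b$ and $\log k$. Define

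$$p=z^{-9s^3},\quad h=\frac{z^{13}}p,\quad t=\frac{hz^2}p,\quad\tau=\frac t{2s^2},\quad\varepsilon=\frac p{tz^5}.$$

Then $1/\varepsilon$ is an integer, $1/\varepsilon\le z^{47s^3}$, and $h,t\le Z$.

**Step 2: the input.** Let $f$ be the sum of three independent components, all independent of $A$.

- *Heavy copies.* Each key receives $\mathrm{Poisson}(1/(4k))$ copies, each with an independent weight uniform on $[0,t]$.
- *Coins.* Each key joins a set $Q$ with probability $1/(4sk)$. A key $i\in Q$ receives $\tau\xi_i$, where $\xi_i$ is a fair bit.
- *Noise.* Each key joins a set $T$ with probability $h/k$. A key $i\in T$ receives $\log k+g_i$, where $g_i$ is standard normal.

For $i\in Q$, guess $\xi_i=1$ exactly when $\hat f_i\ge\tau/2$. Let $R$ count the wrong guesses. The estimator may behave arbitrarily on inputs with negative entries.

Except with probability $k^{-3}$, all $|g_i|\le\log k$, $|T|\le2hk$, and there are at most $k$ heavy copies and coins together. Then $f\ge0$, and the right side of (2) is at most $\alpha(8h\log k+t/k)$. In expectation, at most $h$ keys of $Q$ receive another component. Markov's inequality gives

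$$\mathbb ER\le1+h+\frac{2k\alpha}\tau\Big(8h\log k+\frac tk\Big)<pk.\tag{6}$$

To contradict (6), fix any $A$ with at least $n/2$ quiet keys.

**Step 3: separating the parts.** Keep a set of at least $n/(2s)$ quiet keys that have the same number $r$ of parts after stage $a$. Order each key's parts. For each position and each set of rows, divide the keys having that part in that position into as few groups of at most $k$ keys as possible. Call these groups *blocks*. Each kept key lies in $r$ blocks.

A part is either a singleton or lies in the supports of at least $k/z$ columns. There are thus at most $m+2^skz$ possible parts, and at most $s(m+2^skz)+sk\le kz^2$ blocks. By quietness, distinct blocks share fewer than $k/Z$ keys.

Let $a_{i\beta}$ be column $i$ restricted to the rows of block $\beta$. Put $G_\beta=\sum_{i\in\beta}a_{i\beta}a_{i\beta}^\top$, summed over kept keys. Repeatedly discard a key whose leverage $a_{i\beta}^\top G_\beta^+a_{i\beta}$ exceeds $z^5/k$ in some block, and charge it to that block.

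The product of the nonzero eigenvalues of $G_\beta$ is an integer between $1$ and $(ks4^b)^s$. Removing a key either lowers the rank or multiplies this product by one minus the key's leverage. Each block is therefore charged at most

$$s+s^2\log(ks4^b)\,k/z^5\le k/z^4$$

times. At most $n/z^2$ keys are discarded. Call the remaining set $K_1$.

Set $v_{i\beta}=\sqrt k\,G_\beta^{-1/2}a_{i\beta}$, in orthonormal coordinates on the range of $G_\beta$. Let $v_i$ collect these vectors in the direct sum over all blocks, which has dimension at most $kz^3$. Then

$$\|v_{i\beta}\|^2\le z^5,\qquad\sum_{i\in\beta\cap K_1}v_{i\beta}v_{i\beta}^\top=kI.\tag{7}$$

A single linear map sends $v_i$ to column $i$ of $A$, for every $i\in K_1$.

**Step 4: the noise covers almost every direction.** The noise from $K_1$ has covariance $M=\sum_{i\in T\cap K_1}v_iv_i^\top$. By (7), the diagonal blocks of $\mathbb EM/h$ are identities. Its other blocks have total squared Frobenius norm at most

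$$\frac{z^{10}}{k^2}\sum_{\beta\ne\beta'}|\beta\cap\beta'|^2\le\frac{s^2z^{10}k}Z.$$

Independence gives $\mathbb E\|M-\mathbb EM\|_F^2\le hks^2z^{10}$. Hence the expected number of eigenvalues of $M$ below $1$ is at most $8s^2z^{10}k/h$.

If $v_iv_i^\top\not\preceq M$, then $v_i$ has leverage above $1/2$ among the vectors indexed by $(T\cap K_1)\cup\{i\}$. This leverage is independent of whether $i\in T$, and leverages within $T\cap K_1$ sum to the rank of $M$. The expected number of such keys is therefore at most $2k^2z^3/h$.

By Markov's inequality, with probability at least $1/2$ over $T$, both of the following hold:

- $M$ has at most $pk/z^2$ eigenvalues below $1$.
- All but $n/z$ keys of $K_1$ satisfy $v_iv_i^\top\preceq M$.

Fix such a $T$ and discard the exceptional keys. From now on, discarding keys changes neither $M$ nor the vectors $v_i$.

**Step 5: rounding.** Round the coordinates of $v_{i\beta}$ toward zero to multiples of $\varepsilon$, giving $\tilde v_{i\beta}$. Call $(\beta,\tilde v_{i\beta})$ a *type*. Each block has at most $\varepsilon^{-2s}$ types.

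Repeatedly discard all keys of a block with fewer than $k/z^3$ remaining keys, or of a type with fewer than $k\varepsilon^{3s}$ remaining keys. This removes at most $2n/z$ keys. The final set $K_2$ has at least $n/(4s)$ keys.

Divide $[0,t]$ into $1/\varepsilon$ equal intervals. Form a hypergraph whose vertices are pairs of a remaining type and an interval. Each heavy copy of a key in $K_2$ determines an edge, through its $r$ types and the interval containing its weight. Vertex rates are at least $\varepsilon^{5s}$, pair rates are at most $1/Z$, and the total rate is at most $k/4$.

Since $r^r\varepsilon^{-5sr}/Z\le Z^{-1/2}$, Lemma 4.3 shows that the degree vector $d$ satisfies

$$\mathrm{KL}\Big(\mathrm{law}(d)\,\Big\|\,\bigotimes_v\mathrm{Poisson}(\lambda_v)\Big)\le skZ^{-1/(4s)}\le pk/z.\tag{8}$$

Condition on $Q$. Let $Q^*$ be the keys of $Q\cap K_2$ that share no block with another key of $Q\cap K_2$. Let $\xi$ denote their coins.

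Define a vector $X$ from $(\xi,d)$ as follows. For every token counted by $d$, draw a fresh uniform weight from its interval, and add that multiple of its rounded vector to its block. Then add $\tau\xi_i\tilde v_{i\beta}$ for each $i\in Q^*$ and each block $\beta$ containing $i$.

**Step 6: independent blocks hide many coins.** Suppose for this step that the degrees are independent Poisson variables. The blocks of $X$ are then independent given $\xi$. Each nonempty block has a Poisson number of tokens, with mean between $1/(4z^3)$ and $1/4$. Each token has the rounded vector of a uniform key of $\beta\cap K_2$ and an independent weight uniform on $[0,t]$.

For $i\in K_2$, let $p_i$ be one minus the total variation distance between the token sums in its blocks with and without the shifts $\tau\tilde v_{i\beta}$.

Put $L=2s^2$. Among any $L+1$ vectors in dimension at most $s$, a basis of maximum volume expresses all of them with coefficients in $[-1,1]$, by Cramer's rule. By exchangeability, a uniform key's rounded vector is such a combination of at most $s$ out of $L$ independent token vectors, except with probability $s/(L+1)$. Averaged over $i\in K_2$, this holds in all $r$ blocks with probability at least $1/2$.

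All $r$ blocks have at least $L$ tokens with probability at least $z^{-8s^3}$. When their first $L$ tokens give these representations, the coin acts by shifting at most $s^2$ uniform weights by at most $\tau$ each. The conditional total variation distance is then at most $s^2\tau/t=1/2$.

Each key of $K_2$ lies in $Q^*$ with probability at least $3/(16sk)$. Consequently,

$$\mathbb E_Q\sum_{i\in Q^*}p_i\ge\frac3{16sk}\cdot\frac n{4s}\cdot\frac{z^{-8s^3}}4\ge100pk.\tag{9}$$

For fixed $Q$, let $R^*$ count the errors on $Q^*$ of any decoder that sees only $X$ and independent randomness. The two laws associated with coin $i$ have a common component of mass $p_i$. Different coins use disjoint blocks, so these components occur independently. Given everything the decoder sees and which components occurred, the coins with a common component remain independent and fair. Therefore

$$\mathbb Ee^{-R^*}\le\prod_{i\in Q^*}\Big(1-\frac{1-e^{-1}}2p_i\Big)\le\exp\Big(-0.3\sum_{i\in Q^*}p_i\Big).\tag{10}$$

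**Step 7: returning to the real sketch.** Let $U$ be the sum of the true weighted vectors $v_i$ over the heavy copies in $K_2$ and the coins in $Q^*$. By Step 4, $U$ lies in the range of $M$. On that range, define

$$Y=M^{-1/2}\Big(U+\sum_{i\in T\cap K_1}g_iv_i\Big).$$

This is $M^{-1/2}U$ plus an independent standard Gaussian. Given $Q$ and $T$, the sketch $Af$ is a function of $Y$ and of input variables independent of $(\xi,d,X,U,Y)$. We treat those variables as the decoder's own randomness.

Split the range of $M$ into a *large* eigenspace, with eigenvalues at least $1$, and a *small* one. Let $O$ be the coordinates of $M^{-1/2}U$ in the small eigenspace, rounded to the nearest integers. Let $F(X,O)$ equal $O$ there, and equal the projection of $M^{-1/2}X$ on the large eigenspace.

Let $\mathbf P$ be the true law of $(\xi,d,X,O,Y)$. Define a second law $\mathbf Q$ as follows.

- The coins are fair and the degrees are independent Poisson variables.
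- $X$ is generated from them as in Step 5.
- The coordinates of $O$ are drawn independently, with probabilities proportional to $(1+|x|)^{-2}$ on the integers.
- $Y$ is $F(X,O)$ plus an independent standard Gaussian.

Under $\mathbf Q$, inequality (10) applies to our decoder. We bound $\mathrm{KL}(\mathbf P\|\mathbf Q)$ by the chain rule.

The degrees contribute at most $pk/z$, by (8), and $X$ contributes nothing.

Since $\|M^{-1/2}v_i\|\le1$ on $K_2$, each coordinate of $O$ has expected absolute value at most $3k^3$ under $\mathbf P$. By Jensen's inequality, it contributes at most $\log3+2\log(1+3k^3)\le z/2$. There are at most $pk/z^2$ such coordinates.

By convexity of relative entropy, $Y$ contributes at most

$$\tfrac12\mathbb E\|M^{-1/2}U-F(X,O)\|^2\le\tfrac12\mathbb E\|U-X\|^2+\frac{pk}{8z^2}.$$

Each token or coin changes by at most $2t\varepsilon z^{5/2}$ between $U$ and $X$. A block has at most one coin of $Q^*$ and a Poisson number of tokens with mean at most $1/4$. Thus $\mathbb E\|U-X\|^2\le8kz^7t^2\varepsilon^2\le pk/z$.

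Altogether, $\mathrm{KL}(\mathbf P\|\mathbf Q)\le3pk/z$. Combining (3), (9) and (10), and averaging over $Q$, gives

$$\mathbb E[R\mid A,T]\ge30pk-3pk/z\ge28pk.$$

The required properties of $A$ and $T$ hold together with probability at least $1/4$. So $\mathbb ER\ge7pk$, contradicting (6). ∎

### A.6. Proof of Corollary 4.2

If $k<\sqrt B$, then $D\le2$ and $s\ge1$ suffices. Otherwise, (1) implies (2) with $\alpha=C$, and $\log w=O(\log(2B/k)+\log\log B)$. Since $D\le\log_2B$,

$$\frac{\log k}{\log w}=\Omega\Big(\min\Big\{D,\frac{\log B}{\log\log B}\Big\}\Big)=\Omega(\sqrt D).$$

Theorem 4.1 now gives $s=\Omega(\Psi(D))$. ∎
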